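# Unbiased Differentiation of Discrete Programs in the Diffusion Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic derivative of Arya, Schauer, Schäfer and Rackauckas extends the pathwise gradient estimator to programs with discrete randomness. We ask whether this extension is consistent: when an $n$-step lattice walk converges to a diffusion, does its stochastic derivative approach the pathwise derivative of the limit in mean square? For state-dependent volatility, under a local nondegeneracy condition, it does not. However the steps are parameterized, the variance is at least of order $n$, even if all alternative paths are averaged out exactly. With pruning it is at least of order $n^{3/2}$, which is worse than the score function method. We then remove this loss by replacing alternative paths with a *stencil* of signed weights on a fixed neighborhood of the primal state. The resulting estimators are exactly unbiased, cost $O(n)$, and run in reverse mode. One converges to the pathwise estimator, and its variance converges too. Another has variance bounded uniformly in $n$ for every bounded objective, continuous or not.

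## 1 Introduction

Stochastic automatic differentiation (AD) turns a random program $X(p)$ into an unbiased estimator of $\frac{d}{dp}\mathbb E f(X(p))$. For continuous programs, the pathwise estimator differentiates each sample with its random numbers held fixed. For discrete programs, the *stochastic derivative* of [1] also holds the random numbers fixed. It returns an alternative output $Y$ and a weight $w$, giving the estimate $w(f(Y)-f(X(p)))$.

Many discrete programs are nearly continuous. Let $h=n^{-1/2}$, and consider $n$ steps of the *trinomial walk*, which moves from $z$ to each of $z\pm h$ with probability $a(z,p)/2$ and otherwise stays put. It converges to the diffusion $d\mathsf Z=\sqrt{a(\mathsf Z,p)}\,dB$, whose pathwise estimator has finite variance. Does the stochastic derivative of the walk recover that variance as $n\to\infty$, at least for a well-chosen parameterization? If it does not, can another unbiased method do so at constant overhead?

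We answer no to the first question and yes to the second, for lattice walks in any fixed dimension.

| Unbiased estimator | Variance |
|---|---|
| Score function | $O(n)$ |
| Pruned stochastic derivative, any parameterization of the steps | $\Omega(n^{3/2})$, and this order occurs |
| Stochastic derivative with all alternatives averaged exactly | $\Omega(n)$ |
| Stencil derivative, smooth $f$ | tends to the pathwise variance |
| Stencil derivative, any bounded $f$ | $O(1)$ |

The stencil derivative has three features.

- **Exactness.** It is unbiased for the discrete program itself, for every $n$ and every $f$.
- **Linearity.** Its chain rule is a linear recursion of fixed dimension along one trajectory. One backward pass therefore gives the derivatives in all parameters.
- **No variance gap.** It reproduces, in the limit, the pathwise estimator of any chosen square root of the diffusion matrix.

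The outlook of [1] asks for unbiased reverse-mode AD that stays coupled to the primal, and for discrete estimators with the variance of their continuous counterparts. Our results provide both for this class of programs.

### 1.1 Related work

Stochastic derivatives descend from smoothed perturbation analysis [3, 4] and coupled finite differences [5]. GradInf [2] improves on them by making the coupling programmable and by applying probabilistic inference to the alternative path given the primal. Our lower bound covers every step-by-step coupling used in this way, even with exact inference at no cost.

Representing a derivative by a signed measure is the idea of measure-valued differentiation [6]. Propagating finite differences backward also has precedents. GO gradients [7] use them at discrete leaves of a graph with continuous internal variables. The discrete Jacobians of [8] are biased in general, and [9] gives an unbiased backward rule for Bernoulli-logistic networks. Exact commutation formulas for discrete gradients are known for birth–death chains [10]. ReinMax [11] and Fini [12] match low moments and are exact on polynomials of low degree. We also match two moments, but then cancel the entire remainder by a correction that is stable over $n$ steps.

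For diffusions, discontinuous objectives are handled by Bismut–Elworthy–Li and Malliavin weights [13, 14]. Section 3.4 borrows from this work, and from the path-kernel method [15], the idea of gradually converting a tangent into a likelihood weight. Discrete Malliavin calculus is studied in [16, 17]. We know of no earlier estimator for general state-dependent lattice walks that combines exact unbiasedness, linear cost and bounded variance for volatility parameters.

## 2 Stochastic derivatives of lattice walks

### 2.1 The walk and its limit

Fix a finite set $S\subset\mathbb Z^d$ whose differences generate $\mathbb Z^d$. Our program returns $X(p)=Z_n$, where
$$Z_0=0,\qquad Z_{t+1}=Z_t+h\xi_t,\qquad \mathbb P(\xi_t=s\mid\text{past})=\pi_s(Z_t,p),\qquad \pi_s=q_s+hr_s\quad(s\in S).$$
Throughout, $q_s(z,p)$ and $r_s(z,p)$ are smooth and bounded with all their derivatives, and
$$\inf q_s>0,\qquad \sum_s q_s=1,\qquad \sum_s r_s=0,\qquad \sum_s s\,q_s=0 .$$
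We take $n$ large enough that $\pi_s\ge\frac12\inf q_s$. Put $b=\sum_s s\,r_s$ and $a=\sum_s ss^\top q_s$. The matrix $a$ is uniformly positive definite. Fix a square matrix field $\sigma(z,p)$, smooth and bounded with all its derivatives, such that $\sigma\sigma^\top=a$. Writing $D_u=\partial_p+u\cdot\nabla_z$, the limiting diffusion and its tangent solve
$$d\mathsf Z=b\,d\tau+\sigma\,dB,\qquad d\mathsf U=D_{\mathsf U}b\,d\tau+D_{\mathsf U}\sigma\,dB,\qquad \mathsf Z_0=\mathsf U_0=0. \tag{2.1}$$
The pathwise estimator is $\nabla f(\mathsf Z_1)\mathsf U_1$.

We work at a fixed $p$ and write a dot for $\partial_p$. A function $f:\mathbb R^d\to\mathbb R^{d'}$ is *regular* if it is $C^2$ with bounded first and second derivatives. We write $\operatorname{Var}G=\mathbb E|G-\mathbb EG|^2$. The positive constants $c,C$, and those implicit in $O(\cdot)$, never depend on $n$ or on the parameterization.

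### 2.2 Parameterizing the steps

A stochastic derivative depends on how the walks with different $p$ share their random numbers. We allow any way of doing this one step at a time.

**Definition 2.1 (Causal parameterization).** A coupling of walks is *causal* if they are adapted to a common filtration $(\mathcal F_t)$ and, given $\mathcal F_t$, each takes its next step with its prescribed law. A *causal parameterization* is a causal coupling of the walks $Z(p')$ such that $Z(p')\to Z(p)$ in probability as $p'\to p$.

Composing independent step programs, as in the chain rule of [1], gives a causal parameterization. The steps may use inversion, Gumbel-max, or a scheme tailored to $n$ and $f$.

Since $X(p)$ has finite range, the continuous part of its stochastic derivative vanishes. By [1, §2.2 and App. B.6], the estimator $G=w(f(Y)-f(X(p)))$ then satisfies
$$\mathbb E[G\mid X(p)]=\lim_{\varepsilon\to0^\pm}\mathbb E\Big[\frac{f(X(p+\varepsilon))-f(X(p))}{\varepsilon}\,\Big|\,X(p)\Big], \tag{2.2}$$
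where the sign distinguishes right from left derivatives. This property survives keeping many alternatives, resampling them, or integrating them out given the primal path.

The implementation in [1] keeps one alternative by *pruning*. Each independent step program emits a weight $w_t$ and, if $w_t\ne0$, an alternative step $\xi_t'\in S\setminus\{\xi_t\}$. All weights have the same sign. Let $Y_t$ be the output obtained by substituting $\xi'_t$ for $\xi_t$ and reusing the later random numbers. With $w=\sum_tw_t$, the pruned estimator returns $w(f(Y_t)-f(X(p)))$ with probability $w_t/w$ [1, App. B.5].

### 2.3 A lower bound for all parameterizations

**Assumption 2.2.** The function $f$ is regular, and at some point $z_*$:

1. $\dot q(z_*)\neq0$;
2. the map $\nabla_zq(z_*):\mathbb R^d\to\mathbb R^S$ is injective;
3. $\nabla f(z_*)(s-s')\ne0$ for all distinct $s,s'\in S$.

For the trinomial walk, this asks only that $\partial_pa$, $\partial_za$ and $f'$ are nonzero at a common point. The third condition always holds for $f(z)=z$.

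**Theorem 2.3 (Divergence).** *Under Assumption 2.2, the following hold for all sufficiently large $n$.*

*(i) For every causal parameterization, every $G$ satisfying (2.2) has $\operatorname{Var}G\ge cn$.*

*(ii) For every choice of independent step programs, the pruned estimator has variance at least $cn^{3/2}$.*

*Proof sketch.* Two diffusions driven by the same noise and started $h$ apart end at mean square distance $O(h^2)$. On a lattice, two different step laws can be coupled only by sometimes disagreeing by a whole step. This forces mean square distance at least $ch$. A perturbation $\varepsilon$ creates such pairs with total probability at least $cn|\varepsilon|$, so $\mathbb E[|w|\,|f(Y)-f(X)|^2]\ge c\sqrt n$. On the other hand,
$$\partial_p\mathbb E|f(X)|^2=2\,\mathbb E[f(X)\cdot G]+\mathbb E\big[w\,|f(Y)-f(X)|^2\big],$$
and the left side is bounded. Thus $|\mathbb E[f(X)\cdot G]|\ge c\sqrt n$, and conditioning on the primal cannot change this expectation. The full proof is in Appendix B.5.

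The proof uses only the joint law of $Z(p)$ and $Z(p+\varepsilon)$ for each $\varepsilon$ separately. It therefore applies to pairwise step couplings such as those of [2]. Example A.1 shows that (ii) is sharp. Example A.2 shows that smoothing each step, the other strategy of [1], can leave a bias of order one.

## 3 Stencil derivatives

### 3.1 Propagating a stencil

We now keep all alternatives next to the primal and allow weights of both signs. Fix a finite *window* $W\subset\mathbb Z^d$ containing $0$. A *stencil* is a vector $\nu\in\mathbb R^W$. It acts on functions by
$$\langle\nu,f\rangle_z=\sum_g\nu(g)f(z+hg).$$

**Definition 3.1 (Stencil derivative).** A random stencil $\nu_t$ is a *stencil derivative* of $Z_t$ if $\mathbb E\langle\nu_t,f\rangle_{Z_t}=\partial_p\mathbb Ef(Z_t)$ for every function $f$.

We identify finitely supported weights with Laurent polynomials, $\nu=\sum_g\nu(g)x^g$, so that multiplication by $x^s$ is a shift. Define
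$$\Pi_z=\sum_s\pi_s(z)x^s,\qquad K_z\nu=\sum_g\nu(g)x^g(\Pi_{z+hg}-\Pi_z).$$
If $P$ is the transition operator of the walk, then $\langle\nu,Pf\rangle_z=\langle\nu\Pi_z+K_z\nu,f\rangle_z$.

**Proposition 3.2 (Unbiasedness).** *Let $\nu_0=0$. When $Z_t=z$, choose stencils $(\nu'_s)_{s\in S}$, depending on the past, such that*
$$\sum_s\pi_s(z)\,x^s\nu'_s=\nu_t\Pi_z+K_z\nu_t+\dot\Pi_z, \tag{3.1}$$
*and set $\nu_{t+1}=\nu'_{\xi_t}$. Then each $\nu_t$ is a stencil derivative of $Z_t$.*

*Proof.* Pairing (3.1) with $f$ gives
$$\mathbb E\langle\nu_{t+1},f\rangle_{Z_{t+1}}=\mathbb E\langle\nu_t,Pf\rangle_{Z_t}+\mathbb E\,\dot Pf(Z_t).$$
By induction, the right side is the product rule for $\partial_p\mathbb E\,Pf(Z_t)=\partial_p\mathbb Ef(Z_{t+1})$. ∎

### 3.2 Correcting an approximate rule

The difficulty is to solve (3.1) stably. The term $K_z\nu$ has relative size $h$, and $n$ changes of this size can amplify a stencil by $e^{C\sqrt n}$. Changes of conditional mean zero cost only $(1+Ch^2)^n=O(1)$. The next lemma shows that any error in (3.1) of total weight zero can be repaired by such a change.

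Write
$$m_0F=\sum_gF(g),\qquad m_1F=\sum_gF(g)\,g,\qquad m_2F=\sum_gF(g)\,gg^\top .$$
Let $I=\ker m_0$, the ideal of Laurent polynomials vanishing at $x=(1,\dots,1)$. By Taylor's formula, $I^2=I\cap\ker m_1$ and $I^3=I^2\cap\ker m_2$. Fix $s_0\in S$.

**Lemma 3.3 (Division).** *There is a window $W\supset S-s_0$, depending only on $S$, with linear maps $\rho_s:I\cap\mathbb R^{W+S}\to\mathbb R^W$ such that*
$$\sum_sx^s\rho_s(F)=F,\qquad \sum_s\rho_s(F)=0,\qquad F\in I^k\Rightarrow\rho_s(F)\in I^{k-1}\quad(k=2,3).$$

The proof is in Appendix B.2. For the lazy nearest-neighbor walk, $W=S$ works, so the stencil has $2d+1$ entries (Example A.3).

Now take any *proposal* $(\hat\nu_s)_{s\in S}$ of stencils with $m_0\hat\nu_s=m_0\nu_t$. At $z=Z_t$, compute its defect $F$ and update by
$$F=\nu_t\Pi_z+K_z\nu_t+\dot\Pi_z-\sum_s\pi_s(z)x^s\hat\nu_s,\qquad \nu_{t+1}=\hat\nu_{\xi_t}+\zeta_t,\qquad \zeta_t=\frac{\rho_{\xi_t}(F)}{\pi_{\xi_t}(z)}. \tag{3.2}$$
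Here $F\in I\cap\mathbb R^{W+S}$, and the update satisfies (3.1). **Every proposal thus yields an exactly unbiased estimator** $G=\langle\nu_n,f\rangle_{X(p)}$. Moreover,
$$\mathbb E[\zeta_t\mid\text{past}]=0,\qquad |\zeta_t|\le C|F|,\qquad |m_0\zeta_t|\le C|m_1F|,\qquad |m_1\zeta_t|\le C(|m_1F|+|m_2F|). \tag{3.3}$$
The last two bounds hold because the linear maps $m_0\rho_s$ and $m_1\rho_s$ vanish on $I^2$ and $I^3$ respectively.

### 3.3 Recovering the pathwise estimator

Set
$$\ell_s(z,u)=hD_ub+(D_u\sigma)\sigma^{-1}(s-hb),\qquad \bar U_{t+1}=\bar U_t+h\,\ell_{\xi_t}(Z_t,\bar U_t),\qquad\bar U_0=0.$$
This is the tangent equation in (2.1), driven by the steps of the walk. The estimate $\nabla f(X)\bar U_n$ is biased in general. To correct it, fix a linear map $\iota:\mathbb R^d\to I\cap\mathbb R^W$ with $m_1\iota(u)=u$, and propose
$$\hat\nu_s=\nu_t+\iota\big(\ell_s(Z_t,\,h\,m_1\nu_t)\big). \tag{3.4}$$

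**Theorem 3.4 (Pathwise limit).** *For regular $f$, the unbiased estimator $G$ given by (3.2) and (3.4) satisfies*
$$\mathbb E\,|G-\nabla f(X)\bar U_n|^2\le C/n .$$
*As $n\to\infty$, $G$ converges in law to $\nabla f(\mathsf Z_1)\mathsf U_1$, and $\operatorname{Var}G\to\operatorname{Var}(\nabla f(\mathsf Z_1)\mathsf U_1)$.*

*Proof sketch.* The stencil has size $1/h$. The proposal nearly matches the first two moments of (3.1), so by (3.3) the correction barely changes $m_0\nu$ and $h\,m_1\nu$. The rest of the correction accumulates in second differences, which contribute $O(h^2\cdot h^{-1})$ to $G$. See Appendix B.3.

### 3.4 Discontinuous objectives

For an indicator function $f$, a stencil of size $1/h$ is too large. We therefore shrink it as the remaining time $k=n-t$ runs out. Let $\Gamma_z=x^{-s_0}\sum_s\dot q_s(z)x^s$, and propose
$$\hat\nu_s=m_0\nu_t+\Big(1-\frac2k\Big)\big(\nu_t-m_0\nu_t+k\Gamma_{Z_t}\big)-(k-1)\Gamma_{Z_t+hs}. \tag{3.5}$$
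A scalar here denotes a weight on the primal state. The term $k\Gamma$ anticipates the perturbations still to come, so that they too are damped before the walk ends.

**Theorem 3.5 (Bounded weights).** *The stencil derivative given by (3.2) and (3.5) satisfies $\mathbb E|\nu_n|^4\le C$. Hence, for every bounded $f$, the unbiased estimator $G$ has $\mathbb E|G|^2\le C\sup|f|^2$, with $C$ independent of $f$.*

*Proof sketch.* By (3.3), damping turns second differences into mean-zero first differences, and first differences into mean-zero weight on the primal. This gives three scalar recursions, whose solutions are bounded at the final time. See Appendix B.4.

In particular, the derivative of the law of $X(p)$ has total variation $O(1)$. The divergence in Theorem 2.3 is a cost of coupling step by step.

### 3.5 Reverse mode

Both recursions have the form $\nu_{t+1}=J_t\nu_t+c_t$. The $|W|\times|W|$ matrix $J_t$ involves no derivatives in $p$. The vector $c_t$ is linear in the values of $\dot q,\dot r,\dot\sigma$ at a bounded number of points. For scalar $f$, store the primal path and compute
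$$\lambda_n=(f(X+hg))_{g\in W},\qquad \lambda_t=J_t^\top\lambda_{t+1},\qquad G=\sum_{t<n}\lambda_{t+1}\cdot c_t .$$
If $p$ is a vector, the same $\lambda_t$ serve all its coordinates. The whole gradient costs $|W|$ evaluations of $f$ and $O(n)$ evaluations and vector–Jacobian products of the coefficients.

## 4 Limitations and outlook

Theorem 2.3 concerns right and left stochastic derivatives, as defined in [1]. It does not cover their average, or added control variates, since these need not satisfy (2.2). We have shown that the order $n^{3/2}$ is attained, but not that the order $n$ in part (i) is.

Stencil derivatives need transition probabilities at neighboring states, and our bounds require those probabilities to stay away from zero. Absorbing boundaries and unbounded steps are not treated. The window and the constants depend on $S$ and $d$, so we make no claim for high-dimensional programs such as the Game of Life. Our results are asymptotic, and we have not measured the value of $n$ at which stencils become preferable in practice.

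---

Appendix A contains worked examples. Appendix B contains the full proofs, with the upper bounds first because the lower bound uses them.

## A Examples

**Example A.1 (The order $n^{3/2}$ occurs).** Parameterize the trinomial walk by inversion, so that $|w_t|\le C$. Let $D_j$ be the difference between an alternative and the primal at time $j$. It starts at $\pm h$. The two steps disagree with conditional probability at most $C|D_j|$, and they can differ by $2$ only if $|D_j|\ge c$. For large $n$, the martingale $D_j$ therefore never changes sign, and $\mathbb E|D_j|=h$. Hence
$$\mathbb ED_{j+1}^2\le\mathbb ED_j^2+Ch^3,\qquad\text{so}\qquad \mathbb ED_n^2\le Ch .$$
For regular $f$, the pruned estimator has second moment $\mathbb E[w\sum_tw_t|f(Y_t)-f(X)|^2]\le Cn^2h=Cn^{3/2}$.

**Example A.2 (Smoothing is inconsistent).** Take the trinomial walk with $a(z,p)=p$, parameterized by inversion. Increasing $p$ turns a zero step into $+1$ or $-1$ with equal weights, and leaves the other steps alone. The right smoothed derivative of every step is zero. Propagating it through $f(z)=z^2$ returns $0$, whereas $\partial_p\mathbb EX(p)^2=1$ for every $n$.

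**Example A.3 (Nearest-neighbor stencils).** For $S=W=\{-1,0,1\}$, put $\delta=(x-x^{-1})/2$ and $\Delta=x-2+x^{-1}$, so that $\delta^2=\Delta+\Delta^2/4$. Every $F\in I\cap\mathbb R^{W+S}$ is uniquely $c_1\delta+c_2\Delta+c_3\delta\Delta+c_4\Delta^2$. Lemma 3.3 holds with
$$\rho_{\pm1}(F)=\pm\tfrac12(c_1+c_2\delta+c_3\Delta)+(c_4-\tfrac14c_2)\Delta,\qquad \rho_0(F)=-2(c_4-\tfrac14c_2)\Delta .$$

For $S=\{0,\pm e_1,\dots,\pm e_d\}$, take $s_0=0$ and $W=S$. We check criterion (B.4) below, which is immediate for $k=1$. Put $y_i=x_i-1$, $\bar y_i=x_i^{-1}-1$ and $\Delta_i=y_i+\bar y_i=-y_i\bar y_i$. A linear combination of the $y_i,\bar y_i$ lying in $I^2$ is a combination of the $\Delta_i$, which gives the case $k=2$. Modulo the elements $y_j\Delta_i$ and $\bar y_j\Delta_i$, the space $\mathbb R^{W+S}$ is spanned by $1$, $y_i$ and $y_iy_j$ for $i\le j$. These are independent modulo $I^3$, which gives the case $k=3$.

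## B Proofs

### B.1 Preliminaries

We write $\|\cdot\|$ for the $L^4$ norm. If $A,M$ are random vectors with $\mathbb E[M\mid A]=0$, then
$$\|A+M\|^2\le\|A\|^2+4\|M\|^2. \tag{B.1}$$
To verify this standard inequality, let $\alpha=\|A\|$ and $\beta=\|M\|$. Expansion and Hölder's inequality give $\mathbb E|A+M|^4\le\alpha^4+6\alpha^2\beta^2+4\alpha\beta^3+\beta^4\le(\alpha^2+4\beta^2)^2$.

**Lemma B.1.** *Let $(A_t)$ be adapted and $\gamma\ge0$. Suppose that the conditional mean of $A_{t+1}-A_t$ has norm at most $Ch^2(\|A_t\|+\gamma)$, and that its centered part has norm at most $Ch(\|A_t\|+\gamma)$. Then $\|A_k-A_0\|\le C'h\sqrt k\,(\|A_0\|+\gamma)$ for $k\le n$.*

*Proof.* By (B.1), $\|A_{t+1}\|^2\le(1+Ch^2)\|A_t\|^2+Ch^2\gamma^2$, so $\|A_t\|\le C(\|A_0\|+\gamma)$ for $t\le n$. Sum the conditional means by the triangle inequality and the centered parts by (B.1), and use $kh^2\le h\sqrt k$. ∎

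In particular $\|X(p)\|\le C$. By (B.1), the score $\sum_t\dot\pi_{\xi_t}/\pi_{\xi_t}$ has norm $O(\sqrt n)$. This proves the first row of the table for regular or bounded $f$.

We next record the low moments of the terms in (3.1). The polynomial $\Pi_{z+hg}-\Pi_z$ has size $O(h)$, and its moments $m_0,m_1,m_2$ are $0$, $h^2(g\cdot\nabla)b+O(h^3)$ and $h(g\cdot\nabla)a+O(h^2)$. For any $F\in I$,
$$m_1(x^gF)=m_1F,\qquad m_2(x^gF)=m_2F+g(m_1F)^\top+(m_1F)g^\top. \tag{B.2}$$
Hence, for a stencil $\mu$ with $v=m_1\mu$, uniformly in $z$,
$$\begin{aligned}
|K_z\mu|&\le Ch|\mu|,& m_1K_z\mu&=h^2(v\cdot\nabla)b+O(h^3|\mu|),& m_2K_z\mu&=h(v\cdot\nabla)a+O(h^2|\mu|),\\
|\dot\Pi_z|&\le C,& m_1\dot\Pi_z&=h\dot b,& m_2\dot\Pi_z&=\dot a+O(h).
\end{aligned} \tag{B.3}$$
Also $K_z$ annihilates scalars. We write $H_t=m_0\nu_t$, so that $H_{t+1}=H_t+m_0\zeta_t$.

Finally, we use the following consequence of [18, Theorem 11.2.3]. Consider Markov chains with time step $1/n$ and a fixed starting point. Suppose that, locally uniformly in the state, their increments tend to zero and $n$ times the first and second conditional moments of the increments converge to the drift and diffusion matrix of a well-posed SDE with continuous coefficients. Then the chains converge in law to its solution. This applies to $(Z_t,\bar U_t)$ and (2.1), whose coefficients are locally Lipschitz with linear growth.

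### B.2 Proof of Lemma 3.3

Put $y_s=x^{s-s_0}-1$, and let $I^0$ be the whole ring. It suffices to find $W$ such that, for $k=1,2,3$, every $F\in I^k\cap\mathbb R^{W+S}$ can be written as
$$x^{-s_0}F=\sum_{s\ne s_0}y_s\rho_s,\qquad \rho_s\in I^{k-1}\cap\mathbb R^W. \tag{B.4}$$
Setting $\rho_{s_0}=-\sum_{s\ne s_0}\rho_s$ then gives both required identities. To obtain linear maps, choose a basis of $I^3\cap\mathbb R^{W+S}$, extend it to $I^2\cap\mathbb R^{W+S}$ and then to $I\cap\mathbb R^{W+S}$, and apply (B.4) to each basis vector with its own $k$.

Let $A$ be the algebra generated by $1$ and the $y_s$, and let $\mathfrak j$ be the ideal of $A$ generated by the $y_s$. We claim that $I^k\cap A\subset\mathfrak j^k$.

The vectors $s-s_0$ generate $\mathbb Z^d$. Therefore the $y_s$ generate the ideal $I$, and any Laurent polynomial lies in $A$ after multiplication by a high power of $\Theta=\prod_s(1+y_s)$. For $F\in I^k\cap A$, it follows that $\Theta^jF\in\mathfrak j^k$ for some $j$. Write $\Theta^j=1-\theta$ with $\theta\in\mathfrak j$. Then
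$$F=(1+\theta+\dots+\theta^{k-1})\,\Theta^jF+\theta^kF\in\mathfrak j^k,$$
which proves the claim.

Let $R_m$ be the span of the monomials in the $y_s$ of degree at most $m$. By the claim, each element of $I^k\cap R_{k-1}$ is a combination of monomials of degree at least $k$. These spaces are finite-dimensional, so we may choose $m\ge2$ such that degrees at most $m+1$ suffice for $k=1,2,3$.

Let $W$ be the $m$-fold sumset of $S-s_0$. Then $\mathbb R^W=R_m$ and $x^{-s_0}\mathbb R^{W+S}=R_{m+1}$. Given an element of $I^k\cap R_{m+1}$, write it as a polynomial of degree at most $m+1$ in the $y_s$. Its terms of degree below $k$ sum to an element of $I^k\cap R_{k-1}$, which we rewrite as above. All terms now have degree between $k$ and $m+1$. Factoring one $y_s$ out of each gives (B.4). ∎

### B.3 Proof of Theorem 3.4

Let $\mu_t=\nu_t-H_t$ and $U_t=h\,m_1\mu_t$, so that $|U_t|\le Ch|\mu_t|$. We omit time indices when convenient.

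*Step 1: The defect has small low moments.* The defect is
$$F=K_z\mu+\dot\Pi_z-\sum_s\pi_sx^s\iota(\ell_s),\qquad \ell_s=\ell_s(z,U).$$
From the definition of $\ell_s$,
$$\sum_s\pi_s\ell_s=hD_Ub,\qquad \sum_s\pi_s\ell_ss^\top=(D_U\sigma)\sigma^\top+O(h(1+|U|)).$$
By (B.2), the subtracted sum has first moment $hD_Ub$. Its second moment is
$$(D_U\sigma)\sigma^\top+\sigma(D_U\sigma)^\top+O(h(1+|U|))=D_Ua+O(h(1+|U|)).$$
Comparison with (B.3) gives
$$|F|\le C(1+h|\mu|),\qquad |m_1F|\le Ch^3|\mu|,\qquad |m_2F|\le Ch(1+h|\mu|). \tag{B.5}$$

*Step 2: The stencil is stable.* We have $\mu_{t+1}=\mu_t+\iota(\ell_{\xi_t})+\zeta_t-m_0\zeta_t$. By (3.3) and (B.5), the increment of $h\mu_t$ has conditional mean $O(h^2(1+|h\mu_t|))$ and size $O(h(1+|h\mu_t|))$. Lemma B.1 with $\gamma=1$ gives $\|h\mu_t\|\le C$. It gives $\|\bar U_t\|\le C$ in the same way.

*Step 3: The correction is small.* Now (3.3) and (B.5) give $\|m_0\zeta_t\|\le Ch^2$ and $\|h\,m_1\zeta_t\|\le Ch^2$. The increment of $U_t-\bar U_t$ is
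$$h\big(\ell_{\xi_t}(Z_t,U_t)-\ell_{\xi_t}(Z_t,\bar U_t)\big)+h\,m_1\zeta_t .$$
Its first term has conditional mean $O(h^2|U_t-\bar U_t|)$ and size $O(h|U_t-\bar U_t|)$. Lemma B.1 with $\gamma=h$ gives $\|U_n-\bar U_n\|\le Ch$ and $\|H_n\|\le Ch$.

*Step 4: Conclusion.* Since $\mu_n\in I$, Taylor's formula gives
$$G=H_nf(X)+\nabla f(X)U_n+O(h^2|\mu_n|).$$
Together with $\|f(X)\|\le C$, this proves the mean square bound. The variables $\nabla f(X)\bar U_n$ converge in law to $\nabla f(\mathsf Z_1)\mathsf U_1$ by Appendix B.1. They are bounded in $L^4$, so their variances converge as well. The mean square bound transfers both statements to $G$. ∎

### B.4 Proof of Theorem 3.5

In this proof put $\mu_t=\nu_t-H_t+k\Gamma_{Z_t}$ and $v_t=m_1\mu_t$, where $k=n-t$. The constraints on $q$ give $\Gamma_z\in I^2$ and $m_2\Gamma_z=\dot a(z)$. Thus $\mu_t\in I$, $\mu_0=n\Gamma_0$ and $v_0=0$. The update becomes
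$$\mu_{t+1}=(1-2/k)\mu_t+\zeta_t-m_0\zeta_t,\qquad v_{t+1}=(1-2/k)v_t+m_1\zeta_t. \tag{B.6}$$

*Step 1: Bounding the defect.* Substituting (3.5) into (3.2) gives $F=\frac2k\mu\Pi_z+K_z\mu+F^0$, where
$$F^0=(\dot\Pi_z-\Gamma_z\Pi_z)-kK_z\Gamma_z+(k-1)\sum_s\pi_sx^s(\Gamma_{z+hs}-\Gamma_z).$$
By (B.2) and (B.3), the size, first moment and second moment of the first term are $O(1)$, $O(h)$ and $O(h)$. Those of the second term are $O(kh)$, $O(kh^3)$ and $O(kh^2)$. The third term lies in $I^2$ and has size $O(kh)$. Its second moment is
$$(k-1)\sum_s\pi_s\big(\dot a(z+hs)-\dot a(z)\big)=O(kh^2),$$
because $\sum_s\pi_ss=O(h)$. Using $m_1(\mu\Pi_z)=v$ and $h^2\le1/k$, we obtain
$$\begin{aligned}
|F|&\le C\big((h+1/k)|\mu|+1+kh\big),\\
|m_1F|+|m_2F|&\le C\big(h|v|+|\mu|/k+h+kh^2\big),\\
|m_1F|&\le C\big(|v|/k+h^3|\mu|+h\big).
\end{aligned} \tag{B.7}$$

*Step 2: Solving the recursions.* Let $\alpha_k=\|\mu_{n-k}\|^2$ and $\beta_k=\|v_{n-k}\|^2$. By (B.1), (3.3), (B.6) and (B.7), for $1\le k\le n$,
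$$\alpha_{k-1}\le\kappa_k\alpha_k+C\Big(1+\frac{k^2}n\Big),\qquad \beta_{k-1}\le\kappa_k\beta_k+C\Big(\frac{\alpha_k}{k^2}+\frac1n+\frac{k^2}{n^2}\Big),$$
where $\kappa_k=(1-2/k)^2+C/k^2+C/n$. Since $\kappa_i\le\exp(-4/i+C/i^2+C/n)$, we have
$$\prod_{i=k+1}^{j-1}\kappa_i\le C\Big(\frac{k+1}j\Big)^4\qquad(0\le k<j\le n+1).$$
Starting from $\alpha_n\le Cn^2$, this gives
$$\alpha_k\le C(k+1)^4\Big(\frac1{n^2}+\sum_{j>k}\Big(\frac1{j^4}+\frac1{nj^2}\Big)\Big)\le C\Big(k+1+\frac{(k+1)^3}n\Big).$$
The additive term in the recursion for $\beta$ is therefore at most $C(1/k+k/n)$. Since $\beta_n=0$,
$$\beta_k\le C(k+1)^4\sum_{j>k}\Big(\frac1{j^5}+\frac1{nj^3}\Big)\le C\Big(1+\frac{(k+1)^2}n\Big).$$

*Step 3: The weight on the primal.* By (B.1), (3.3) and the last line of (B.7),
$$\|H_n\|^2\le C\sum_{k=1}^n\Big(\frac{\beta_k}{k^2}+\frac{\alpha_k}{n^3}+\frac1n\Big)\le C\sum_{k=1}^n\Big(\frac1{k^2}+\frac1n\Big)\le C.$$
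Finally $\nu_n=H_n+\mu_n$, and $\|\mu_n\|^2=\alpha_0\le C$. ∎

For regular $f$, both $f(X+hg)$ and $|f(X+hg)|^2$ are bounded in $L^2$. Theorem 3.5 therefore gives
$$|\partial_p\mathbb Ef(X)|+\big|\partial_p\mathbb E|f(X)|^2\big|\le C. \tag{B.8}$$

### B.5 Proof of Theorem 2.3

Let $V_t=P^{n-t}f$, and let $\mathcal B(\eta)$ be the open ball of radius $\eta$ about $z_*$.

*Step 1: The effect of one step on the output.* We show that, uniformly in $z$ and $t<n$,
$$V_{t+1}(z+hs)-V_t(z)=h\nabla f(z)s+O(h^2\sqrt{n-t}). \tag{B.9}$$
Start the walk at $z$ with $k$ steps remaining, carrying the stencil $x^g-1$ for some $g\in W$. Run (3.2) with the proposal $\hat\nu_s=\nu$ and with $\dot\Pi$ omitted. The argument of Proposition 3.2 gives
$$P^kf(z+hg)-P^kf(z)=\mathbb E\langle\nu_n,f\rangle_{Z_n}.$$
With $\mu=\nu-H$, the defect is $K_z\mu$. By (3.3) and (B.3), $\mu$ and $H$ are martingales with increments $O(h|\mu|)$ and $O(h^2|\mu|)$. Lemma B.1 gives
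$$\|\mu_n-(x^g-1)\|+\|Z_n-z\|\le Ch\sqrt k,\qquad \|H_n\|\le Ch^2\sqrt k .$$
Since $\mathbb EH_n=0$, Taylor's formula yields
$$P^kf(z+hg)-P^kf(z)=\mathbb E[H_n(f(Z_n)-f(z))]+h\,\mathbb E[\nabla f(Z_n)m_1\mu_n]+O(h^2).$$
The right side is $h\nabla f(z)g+O(h^2\sqrt{k+1})$. Apply this at the point $z+hs_0$, with $g=s-s_0$ and $k=n-t-1$. Subtracting the average over $s$ with weights $\pi_s(z)$ proves (B.9).

Now let $c_0=\min_{s\ne s'}|\nabla f(z_*)(s-s')|>0$. By Assumption 2.2 and (B.9), we can fix $\eta\in(0,1)$ so small that, for large $n$, all $z,z'\in\mathcal B(3\eta)$ and all $(1-\eta)n\le t<n$,
$$|\dot\pi(z)|\ge c,\qquad |\pi(z')-\pi(z)|\ge c|z'-z|,\qquad |V_{t+1}(z+hs)-V_t(z)-h\nabla f(z_*)s|\le c_0h/4. \tag{B.10}$$
The middle bound holds because $\nabla\pi$ is uniformly close to the injective map $\nabla q(z_*)$ on this convex set. Constants may depend on $\eta$ from here on.

*Step 2: Neighboring walks must separate.* Suppose that
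$$(1-\eta)n\le t\le(1-\eta/2)n,\qquad z,z'\in\mathcal B(\eta),\qquad z'-z\in h(S-S)\setminus\{0\}.$$
Let $Z,Z'$ be any causal coupling of two walks with parameter $p$, started at $z,z'$ at time $t$. We claim that
$$\mathbb E|f(Z'_n)-f(Z_n)|^2\ge ch. \tag{B.11}$$

Let $\tau$ be the first time either walk leaves $\mathcal B(3\eta)$, or $n$ if that is earlier. Put
$$D_j=Z_j'-Z_j,\qquad \theta_j=\mathbb P(\xi_j\neq\xi'_j\mid\mathcal F_j),\qquad N=\mathbb E\sum_{t\le j<\tau}\theta_j .$$
The process $V_j(Z'_j)-V_j(Z_j)$ is a martingale ending at $f(Z'_n)-f(Z_n)$. By (B.10), each disagreement before $\tau$ moves it by at least $c_0h/2$. Orthogonality of its increments gives
$$\mathbb E|f(Z'_n)-f(Z_n)|^2\ge c_0^2h^2N/4 .$$

It remains to show that $N\ge c/h$. Fix a smooth cutoff $0\le\chi\le1$ that equals $1$ on $\mathcal B(\eta)$ and is supported in $\mathcal B(2\eta)$. Define
$$\phi(y)=\chi(y)\,(y-z_*)\cdot\frac{z'-z}{|z'-z|},\qquad \Psi_j=\Big(1-\frac jn\Big)\big(\phi(Z_j')-\phi(Z_j)\big)-\frac2\eta|D_j|^2 .$$
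Initially $\Psi_t\ge\frac\eta2|z'-z|-Ch^2\ge ch$.

We also have $\Psi_\tau\le0$. This is clear if $\tau=n$ or if $\phi$ vanishes at both walks. Otherwise one walk is outside $\mathcal B(3\eta)$ and the other is in $\mathcal B(2\eta)$. Then $|D_\tau|\ge\eta$ and $|\phi(Z'_\tau)-\phi(Z_\tau)|\le2\eta$, which again gives $\Psi_\tau\le0$.

To bound the drift of $\Psi$, note that
$$\nabla(P\phi-\phi)(y)=\sum_s\pi_s\big(\nabla\phi(y+hs)-\nabla\phi(y)\big)+\sum_s\nabla\pi_s\big(\phi(y+hs)-\phi(y)\big)=O(h^2),$$
because $\sum_s\pi_ss=hb$ and its gradient are $O(h)$. Since $1/n=h^2$, the first term of $\Psi_j$ has conditional drift $O(h^2|D_j|)$. The conditional drift of $|D_j|^2$ is
$$2h^2D_j\cdot\big(b(Z'_j)-b(Z_j)\big)+h^2\,\mathbb E\big[|\xi'_j-\xi_j|^2\mid\mathcal F_j\big]\le Ch^2(|D_j|^2+\theta_j).$$
Before $\tau$ we have $|D_j|\le6\eta$. We also have $\theta_j\ge c|D_j|$ by (B.10), because $\theta_j$ is at least the total variation distance between the two step laws. So the drift of $\Psi_j$ is at least $-Ch^2\theta_j$. Optional stopping gives
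$$0\ge\mathbb E\Psi_\tau\ge ch-Ch^2N .$$
This proves $N\ge c/h$, and hence (B.11).

*Step 3: Perturbing $p$ creates many neighboring pairs.* Let $\mathcal T$ be the set of integers $t$ such that $t$ and $t+1$ both lie in $[(1-\eta)n,(1-\eta/2)n]$. Let $E_t=\{Z_t(p)\in\mathcal B(\eta/2)\}$. The uniformly elliptic diffusion $\mathsf Z$ has full support at every positive time. Convergence in law and Fatou's lemma therefore give, for large $n$,
$$\sum_{t\in\mathcal T}\mathbb P(E_t)\ge cn. \tag{B.12}$$

Fix such an $n$. Following the dynamic programming principle for causal transport [19], define
$$\mathcal C_n^\varepsilon(z,z')=|f(z')-f(z)|^2,\qquad \mathcal C^\varepsilon_t(z,z')=\min_\Lambda\sum_{s,s'}\Lambda(s,s')\,\mathcal C^\varepsilon_{t+1}(z+hs,z'+hs'),$$
where $\Lambda$ ranges over couplings of $\pi(z,p)$ and $\pi(z',p+\varepsilon)$. By backward induction, $\mathcal C_t^\varepsilon$ is a lower bound for the conditional expected final cost under every causal coupling. The minimizing choices of $\Lambda$ define a causal coupling that attains it.

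Thus $\mathcal C^0_t(z,z')\ge ch$ for the triples $(t,z,z')$ of Step 2. The value of a finite transport problem is continuous in its marginals and costs, and only finitely many states are reachable. The same bound, with a smaller $c$, therefore holds at all reachable such triples when $|\varepsilon|$ is small.

Take any causal parameterization, and let $T$ be the first index at which the steps of $Z(p)$ and $Z(p+\varepsilon)$ disagree. On $E_t\cap\{T\ge t\}$, the first bound in (B.10) gives $\mathbb P(T=t\mid\mathcal F_t)\ge c|\varepsilon|$ for small $|\varepsilon|$. For $t\in\mathcal T$, such a disagreement produces a pair covered by Step 2 at time $t+1$. Also $\mathbb P(T<t)\to0$ as $\varepsilon\to0$, by Definition 2.1. Summing over the disjoint events $E_t\cap\{T=t\}$ gives
$$\liminf_{\varepsilon\to0}\frac{\mathbb E|f(X(p+\varepsilon))-f(X(p))|^2}{|\varepsilon|}\ge ch\sum_{t\in\mathcal T}\mathbb P(E_t)\ge c\sqrt n. \tag{B.13}$$

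*Step 4: Proof of (i).* Write $X=X(p)$ and $X'=X(p+\varepsilon)$. Then
$$\frac{\mathbb E|f(X')|^2-\mathbb E|f(X)|^2}{\varepsilon}=2\,\mathbb E\Big[f(X)\cdot\frac{f(X')-f(X)}\varepsilon\Big]+\frac{\mathbb E|f(X')-f(X)|^2}{\varepsilon}.$$
Let $\varepsilon\to0$ from the side specified in (2.2). The left side has a limit bounded by $C$, by (B.8). Since $X$ has finite range, the first term on the right tends to $2\mathbb E[f(X)\cdot G]$. By (B.13),
$$|\mathbb E[f(X)\cdot G]|\ge c\sqrt n-C .$$
The Cauchy–Schwarz inequality gives $\mathbb E|G|^2\ge cn$ for large $n$. Since $|\mathbb EG|\le C$ by (B.8), this proves (i).

*Step 5: Proof of (ii).* Take right derivatives. For left derivatives, replace each weight by its absolute value. Unbiasedness of the step derivative for the indicator of $s$ gives $|\dot\pi_s(Z_t)|\le\mathbb E[w_t\mid Z_t]$.

Put $\bar w_t=w_t\mathbf 1_{E_t}$ for $t\in\mathcal T$, and $\bar w_t=0$ otherwise. By (B.10) and (B.12), $\sum_t\mathbb E\bar w_t\ge cn$. The pruned estimator satisfies
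$$\mathbb E|G|^2=\sum_t\mathbb E\big[w\,w_t|f(Y_t)-f(X)|^2\big]\ge\sum_t\mathbb E\Big[\Big(\sum_{j\le t}\bar w_j\Big)\bar w_t\,|f(Y_t)-f(X)|^2\Big].$$
Condition the $t$-th term on the steps, weights and alternative steps up to index $t$. The later random numbers are independent of these, and they couple the two continuations causally. So (B.11) applies whenever $\bar w_t>0$, and
$$\mathbb E|G|^2\ge ch\,\mathbb E\sum_{j\le t}\bar w_j\bar w_t\ge\frac{ch}2\,\mathbb E\Big(\sum_t\bar w_t\Big)^2\ge chn^2=cn^{3/2}.$$
The estimator is unbiased [1], so its mean is bounded by (B.8). This proves (ii). ∎
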